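# OPTIMAL DATA DEPENDENCE FOR HIERARCHICAL VARIATIONAL INEQUALITIES WITH ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical variational inequality may have many solutions, and a further level is often added to select one. We determine how insensitive to errors in the data such a selection can be. We work in an infinite-dimensional Hilbert space with a nonexpansive mapping whose fixed point set is bounded, finitely many monotone Lipschitzian levels above it, and a linear or Hölder error bound at every level. We construct one selection rule and estimate its modulus of continuity in each level. When the error bound constant is below an explicit threshold, no rule improves any of these moduli by more than a constant factor. For linear error bounds, an error $\delta$ costs $\delta\log(1/\delta)$ in the last level, $\sqrt{\delta\log(1/\delta)}$ in the preceding one, and $\delta^{2^{-k}}$ if it occurs $k\ge2$ levels before the last. Below the same threshold, every rule that depends only on the solution set, including the triple hierarchical selection, loses at least half of each exponent. The lower bound for the last level is built from graphs of large girth.

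**Key Words and Phrases:** Hierarchical variational inequalities, nonexpansive mappings, error bounds, data dependence, selections, graphs of large girth.

**2020 Mathematics Subject Classification:** 47H09, 47J20, 49K40, 54C65, 46B85.

## 1. Introduction and formulations

Throughout, $H$ is an infinite-dimensional real Hilbert space with closed unit ball $\mathbb B$. For a nonempty closed convex set $C$, we write $P_C$ for the metric projection, $N_C$ for the normal cone and $d(\cdot,C)$ for the distance function. The Hausdorff distance is denoted by $d_H$. For a monotone operator $A:H\to H$, put
$$\mathrm{VI}(C,A):=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$
The inequality is called hierarchical when $C$ is the fixed point set $\mathrm{Fix}(T)$ of a nonexpansive mapping. If $A$ is strongly monotone and Lipschitzian, Yamada's hybrid steepest-descent method [21] finds its unique solution. In general there are many solutions, and Iiduka [11] chose among them by a third level.

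**Problem 1.1.** *Given a nonexpansive mapping $T$, an inverse-strongly monotone operator $A_1$ and a strongly monotone Lipschitzian operator $F$, find the point of $\mathrm{VI}(\mathrm{VI}(\mathrm{Fix}(T),A_1),F)$.*

Ceng, Ansari, Petruşel and Yao [6] approximated this point by combining viscosity, steepest-descent and Mann steps. Their first theorem assumes bounded iterates and the linear error bound
$$\|x-Tx\|\ge r\,d(x,\mathrm{Fix}(T)),\qquad\forall x\in H.\tag{1.1}$$
Later methods for hierarchical problems can be found in [5, 7, 18]. These works study convergence for fixed data.

The reason given in [6] for the third level is the wish for a solution that makes the underlying system stable and reliable. We interpret stability as insensitivity to errors in the data, and ask which choice is best in this sense. We allow any number of levels.

**Problem 1.2.** *Fix an integer $m\ge0$, exponents $p_0,\dots,p_m\ge1$ and $r\in(0,1]$. Let $\mathcal C$ be the class of all $\mathbf A=(A_0,\dots,A_m)$ such that, with $S_{-1}:=H$,*

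- (A1) *$A_0=I-T$, where $T:H\to H$ is nonexpansive and $\emptyset\ne S_0:=\mathrm{Fix}(T)\subset\mathbb B$;*
- (A2) *for $1\le j\le m$, $A_j:H\to H$ is monotone and $2$-Lipschitzian with $\|A_j0\|\le2$, and $S_j:=\mathrm{VI}(S_{j-1},A_j)$;*
- (A3) *$\|A_jx+v\|\ge r\,d(x,S_j)^{p_j}$ for $0\le j\le m$, $x\in S_{j-1}\cap2\mathbb B$ and $v\in N_{S_{j-1}}(x)$.*

*A rule is any map $\sigma:\mathcal C\to H$ with $\sigma(\mathbf A)\in S_m$. Find the least modulus of continuity of a rule with respect to each level.*

The numerical constants in (A1) and (A2) are normalizations. For $j=0$ and $p_0=1$, (A3) is (1.1) on $2\mathbb B$. No error bound on the upper levels is assumed in [6], but our question needs some such condition. For example, if $T=P_{\mathbb B}$ and $A_1\equiv\pm\delta e$ with $\|e\|=1$, the solution is $\mp e$ for every $\delta>0$.

We call a rule *intrinsic* if $\sigma(\mathbf A)$ depends only on the set $S_m$. Selection by further fixed levels, as in Problem 1.1, is intrinsic. The limit of Mann's iteration is not.

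For $\mathbf A,\mathbf A'\in\mathcal C$, let $\delta_j:=\sup_{x\in2\mathbb B}\|A_jx-A_j'x\|$. For $0\le\delta\le1$, define
$$\theta_j:=\frac1{p_j}\prod_{l=j+1}^m\frac1{p_l+1},\qquad
\omega_j(\delta):=\begin{cases}\delta\log(e/\delta),&j=m,\ p_m=1,\\ \sqrt{\delta\log(e/\delta)},&j=m-1,\ p_{m-1}=p_m=1,\\ \delta^{\theta_j},&\text{otherwise},\end{cases}$$
with $\omega_j(0)=0$.

In this paper we construct a rule $\sigma_*$ such that
$$\|\sigma_*(\mathbf A)-\sigma_*(\mathbf A')\|\le C\sum_{j=0}^m\omega_j(\delta_j)\qquad\text{whenever all }\delta_j\le1\tag{1.2}$$
(Theorem 3.1). For $r$ below an explicit threshold, we prove that no rule improves any term of (1.2) by more than a constant factor. For such $r$, the best intrinsic rules have moduli of order $\delta^{\theta_j/2}$ (Proposition 3.1 and Theorem 5.1). In particular, for $m=1$, linear error bounds and $r\le1/200$, the worst-case orders are as follows.

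| Error $\delta$ in | Best rule | Problem 1.1, for every fixed $F$ |
|---|---|---|
| $A_1$ | $\delta\log(e/\delta)$ | $\delta^{1/2}$ |
| $T$ | $\sqrt{\delta\log(e/\delta)}$ | $\delta^{1/4}$ |

For a single mapping with a linear error bound we also obtain the dependence on $r$. The optimal modulus is $(\delta/r)\log(er/\delta)$, up to absolute constants, for $0<\delta\le r\le1/40$. Thus $\mathrm{Fix}(T)$ is a Lipschitz function of $T$ on this class, but it has no Lipschitz selection.

The closest earlier results are of three kinds. Hausdorff estimates for fixed point sets belong to the theory of data dependence [17], and Hölder estimates for minimizers and strongly monotone inequalities are classical [3, 22]. Lipschitz selectors of convex sets do not exist in infinite dimensions [12, 15, 20], but this concerns only intrinsic rules. Indeed, $T\mapsto T0$ is a Lipschitz selection on the class of all metric projections. Finally, the sensitivity of gradient methods is studied in [1, 10]. The lower bounds of [1] for deterministic errors concern methods that move in the span of the observed gradients. Our lower bounds allow a rule to use the entire data in any way.

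## 2. Preliminaries

Constants $C,C_1,C_2$ depend only on $m,p_0,\dots,p_m,r$, and $C$ may change from line to line. Primed objects belong to $\mathbf A'$.

Let $X$ be nonempty, closed and convex. Let $A:H\to H$ be monotone and continuous, $f:H\to\mathbb R$ convex and continuous, and $\gamma>0$. We write
$$J^X_\gamma(A,f):=\big(I+\gamma(A+\partial f+N_X)\big)^{-1}.$$

**Proposition 2.1.** [4]

(a) *$J^X_\gamma(A,f)$ is defined on $H$ and firmly nonexpansive. The fixed point set of $J^X_\gamma(A,0)$ is $\mathrm{VI}(X,A)$. This set is closed and convex, and it is nonempty if $X$ is bounded.*

(b) *If $g$ is convex and continuously differentiable, then $G(x):=\min_{y\in X}\{g(y)+\frac12\|x-y\|^2\}$ is convex. The minimum is attained at $y=J_1^X(\nabla g,0)x$, and $\nabla G(x)=x-y$ is $1$-Lipschitzian.*

(c) *If $B$ is the gradient of a convex function and is $2$-Lipschitzian, then $I-\lambda B$ is nonexpansive for $0\le\lambda\le1$.*

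**Proposition 2.2.** [8] *For all integers $N\ge3$ and $L\ge1$, there is a finite simple $N$-regular graph with no cycle of length at most $2L$.*

**Lemma 2.1.** *Let $y=J^X_\gamma(A,f)x$ and $y'=J^X_\gamma(A',f')x'$, where $|f-f'|\le\eta$ on $X$. Then*
$$\|y-y'\|^2\le\big(\|x-x'\|+\gamma\|Ay'-A'y'\|\big)^2+4\gamma\eta.$$

*Proof.* We have $\langle x-y-\gamma Ay,y'-y\rangle\le\gamma(f(y')-f(y))$. Add the analogous inequality for $y'$ and use the monotonicity of $A$. With $b:=\|x-x'\|+\gamma\|Ay'-A'y'\|$, this gives
$$\|y-y'\|^2\le b\|y-y'\|+2\gamma\eta\le\tfrac12b^2+\tfrac12\|y-y'\|^2+2\gamma\eta.\qquad\square$$

**Lemma 2.2.** *Let $\mathbf A\in\mathcal C$, $0<\rho\le2$ and $d(x,S_j)\le\rho$. Put $\gamma=4^{p_j}\rho^{1-p_j}/r$ and $y=J_\gamma^{S_{j-1}}(A_j,0)x$.*

(a) *$\|x-y\|\le\rho$. If $y\in2\mathbb B$, then $d(y,S_j)\le\rho/4$.*

(b) *If $j\ge1$ and $x\in\mathbb B$, then $y=J_\gamma^{\mathbb B}\big(A_j,6\,d(\cdot,S_{j-1})\big)x$.*

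*Proof.* Firm nonexpansiveness gives $\|x-y\|\le d(x,S_j)$. The vector $v=(x-y)/\gamma-A_jy$ belongs to $N_{S_{j-1}}(y)$. Hence (A3) gives $r\,d(y,S_j)^{p_j}\le\rho/\gamma$, proving (a). In (b) we have $\gamma\ge1$ and $x,y\in\mathbb B$, so $\|v\|\le2+4$. A normal vector of length at most $6$ is a subgradient of $6\,d(\cdot,S_{j-1})$. $\square$

Put $\Delta_0:=\delta_0^{1/p_0}$ and $\Delta_j:=\max\{\delta_j^{1/p_j},\Delta_{j-1}^{1/(p_j+1)}\}$. Then $\Delta_m=\max_j\delta_j^{\theta_j}$.

**Lemma 2.3.** *There is $C_1$ such that $d_H(S_j,S_j')\le C_1\Delta_j$ for all $\mathbf A,\mathbf A'\in\mathcal C$ and $0\le j\le m$.*

*Proof.* Let $x\in S_j'$ and $\rho:=d(x,S_j)>0$. If $j=0$, then $r\rho^{p_0}\le\|A_0x\|\le\delta_0$.

If $j\ge1$, take $\gamma$ and $y$ as in Lemma 2.2, so that $\|x-y\|\ge3\rho/4$. The corresponding resolvent for $\mathbf A'$ fixes $x$. By Lemmas 2.2(b) and 2.1,
$$\tfrac9{16}\rho^2\le\gamma^2\delta_j^2+24\gamma\,d_H(S_{j-1},S'_{j-1}).$$
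Therefore $\rho^{p_j}\le C\delta_j$ or $\rho^{p_j+1}\le C\,d_H(S_{j-1},S'_{j-1})$. Symmetry and induction finish the proof. $\square$

## 3. A selection method for hierarchical problems

We apply proximal steps [16] to the last level. At step $n$, its constraint is replaced by a penalty that is accurate enough for that step and is Lipschitzian in the lower-level data. The penalty is obtained from McShane's formula [14].

Put $p:=p_m$, $\rho_n:=2^{-n}$ and $\gamma_n:=4^p\rho_n^{1-p}/r$. When $m\ge1$, put $\varepsilon:=4^{-p}r/384$ and define pseudometrics on $\mathcal C$ by
$$D_n(\mathbf A,\mathbf A'):=\sum_{j<m}\delta_j\rho_n^{-1/\theta_j}.$$
For $j<m$ we have $\theta_j(p+1)\in(0,1]$. So there is $C_2$ such that $C_1t^{\theta_j(p+1)}\le\varepsilon+C_2t$ for all $t\ge0$ and $j<m$. Taking $t=\delta_j\rho_n^{-1/\theta_j}$ and using Lemma 2.3, we obtain
$$d_H(S_{m-1},S'_{m-1})\le\rho_n^{p+1}\big(\varepsilon+C_2D_n(\mathbf A,\mathbf A')\big).$$
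Consequently, the function
$$f_n^{\mathbf A}(y):=\sup_{\mathbf A'\in\mathcal C}\big\{d(y,S'_{m-1})-C_2\rho_n^{p+1}D_n(\mathbf A,\mathbf A')\big\}$$
is finite, convex and $1$-Lipschitzian, and
$$0\le f_n^{\mathbf A}-d(\cdot,S_{m-1})\le\varepsilon\rho_n^{p+1},\qquad|f_n^{\mathbf A}-f_n^{\mathbf A'}|\le C_2\rho_n^{p+1}D_n(\mathbf A,\mathbf A').\tag{3.1}$$

**Algorithm 3.1.**

Step 0. Set $x_0:=0$.

Step 1. For $n=0,1,\dots$, set
$$x_{n+1}:=\begin{cases}J^H_{\gamma_n}(A_0,0)x_n,&m=0,\\ J^{\mathbb B}_{\gamma_n}(A_m,6f_n^{\mathbf A})x_n,&m\ge1.\end{cases}$$

**Theorem 3.1.** *Under* (A1)–(A3), *Algorithm 3.1 has the following properties.*

(a) *$\{x_n\}$ converges to a point $\sigma_*(\mathbf A)\in S_m$, and $\|x_n-\sigma_*(\mathbf A)\|\le\frac52\rho_n$.*

(b) *The rule $\sigma_*$ satisfies* (1.2).

(c) *If $m=0$, $p_0=1$, $0<\delta\le r$ and $\delta_0\le\delta$, then*
$$\|\sigma_*(\mathbf A)-\sigma_*(\mathbf A')\|\le9\,\frac\delta r\log\frac{er}\delta.$$

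*Proof.* (a) All iterates lie in $\mathbb B$ if $m\ge1$. If $m=0$, then $\|x_n-q\|\le\|q\|$ for $q\in S_0$, so they lie in $2\mathbb B$.

We show by induction that $d(x_n,S_m)\le\rho_n$. This holds for $n=0$. Assume it for $n$, and let $y_n:=J_{\gamma_n}^{S_{m-1}}(A_m,0)x_n$. If $m=0$, then $x_{n+1}=y_n$. Otherwise, Lemmas 2.1 and 2.2(b) together with (3.1) give
$$\|x_{n+1}-y_n\|^2\le24\gamma_n\varepsilon\rho_n^{p+1}=\rho_n^2/16.$$
By Lemma 2.2(a), $d(x_{n+1},S_m)\le\rho_n/2$ and $\|x_{n+1}-x_n\|\le\frac54\rho_n$. This completes the induction, and summation proves (a).

(b) Put $e_n:=\|x_n-x_n'\|$. Lemma 2.1 and (3.1) yield
$$e_{n+1}^2\le(e_n+\gamma_n\delta_m)^2+\eta_n,\qquad\eta_n:=C\sum_{j<m}\delta_j\rho_n^{2-1/\theta_j}.$$
Since $\sqrt{(a+b)^2+\eta}\le a+\sqrt{b^2+\eta}$ for $a,b,\eta\ge0$, induction and (a) give
$$\|\sigma_*(\mathbf A)-\sigma_*(\mathbf A')\|\le5\rho_n+\delta_m\sum_{k<n}\gamma_k+\Big(\sum_{k<n}\eta_k\Big)^{1/2}.\tag{3.2}$$

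If $\Delta:=\Delta_m=0$, let $n\to\infty$. Otherwise, take the least $n$ with $\rho_n\le\Delta$. Then $n\le2\log(e/\Delta)$, and $\rho_k>\Delta$ for $k<n$.

If $p>1$, the second term of (3.2) is at most $C\delta_m\Delta^{1-p}\le C\Delta$. If $p=1$, it equals $4n\delta_m/r$. This is at most $C\omega_m(\delta_m)$, because $\Delta\ge\delta_m$.

For $j<m$ we have $\theta_j\le\frac12$. If $\theta_j<\frac12$, then
$$\delta_j\sum_{k<n}\rho_k^{2-1/\theta_j}\le C\delta_j\Delta^{2-1/\theta_j}\le C\Delta^2.$$
The equality $\theta_j=\frac12$ holds exactly when $j=m-1$ and $p_{m-1}=p_m=1$. In that case the left side is $n\delta_j\le2\omega_j(\delta_j)^2$. Since $\Delta\le\sum_j\omega_j(\delta_j)$, (1.2) follows.

(c) Here the right side of (3.2) is at most $5\cdot2^{-n}+4n\delta/r$. Take $n=\lceil\log_2(r/\delta)\rceil$. $\square$

**Remark 3.1.** The supremum in $f_n^{\mathbf A}$ makes the general construction an existence proof. In the two basic cases with linear error bounds, the limits of familiar iterations started at $0$ also satisfy (1.2).

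For $m=0$, take Mann's iteration $x_{n+1}=\frac12(x_n+Tx_n)$. Then $d(x_{n+1},S_0)^2\le(1-r^2/4)\,d(x_n,S_0)^2$ and $e_{n+1}\le e_n+\delta_0$.

For $m=1$ and $\frac12$-inverse-strongly monotone $A_1$, take $x_{n+1}=P_{S_0}(x_n-\frac12A_1x_n)$. This step is a product of two firmly nonexpansive mappings, so
$$d(x_{n+1},S_1)^2\le d(x_n,S_1)^2-\tfrac12\|x_n-x_{n+1}\|^2.$$
Also, (A3) gives $r\,d(x_{n+1},S_1)\le4\|x_n-x_{n+1}\|$. Since $P_{S_0}=J_1^{\mathbb B}(0,6\,d(\cdot,S_0))$ on $3\mathbb B$, Lemma 2.1 gives $e_{n+1}^2\le(e_n+\delta_1)^2+24\delta_0/r$.

Both sequences are Fejér monotone with respect to $S_m$ and therefore converge geometrically. Comparing them after $C\log(e/\Delta_m)$ steps proves (1.2).

The next estimate is a standard consequence of strong monotonicity; compare [22].

**Proposition 3.1.** *Let $F$ be $\mu$-strongly monotone and Lipschitzian, and let $\sigma_F(\mathbf A)$ be the point of $\mathrm{VI}(S_m,F)$. There is a constant $C_F$ such that, for $\mathbf A,\mathbf A'\in\mathcal C$,*
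$$\|\sigma_F(\mathbf A)-\sigma_F(\mathbf A')\|\le C_F\max_j\delta_j^{\theta_j/2}.$$

*Proof.* Call the two points $x$ and $x'$. Testing their inequalities at $P_{S_m}x'$ and $P_{S_m'}x$ gives
$$\mu\|x-x'\|^2\le(\|Fx\|+\|Fx'\|)\,d_H(S_m,S_m').$$
Apply Lemma 2.3. $\square$

## 4. A lower bound involving a nonexpansive mapping

In Theorem 3.1(c), the errors of about $\log(r/\delta)$ steps are simply added. We show that every rule suffers this loss.

**Theorem 4.1.** *Let $0<\delta\le r\le1/40$. There are a finite graph with vertex set $V$ and nonexpansive mappings $T_u:H\to H$, $u\in V$, with the following properties.*

(a) *$\emptyset\ne\mathrm{Fix}(T_u)\subset\mathbb B$, and*
$$\langle x-T_ux,\ x-P_{\mathrm{Fix}(T_u)}x\rangle\ge r\,d(x,\mathrm{Fix}(T_u))^2,\qquad\forall x\in H.$$
*In particular,* (1.1) *holds.*

(b) *$\sup_{x\in H}\|T_ux-T_wx\|\le\delta$ whenever $u$ and $w$ are adjacent.*

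(c) *For every choice of points $x_u\in\mathrm{Fix}(T_u)$, there are adjacent $u,w$ with*
$$\|x_u-x_w\|\ge\frac1{6000}\,\frac\delta r\log\frac{er}\delta.$$

The graph is the $\mathbb Z/2$-homology cover used in [2], and the vectors below realize kernels of Haagerup type [9]. The last step is related to the averaging argument of [13]. We combine $K$ scales so that a perturbation of order $K^{1/2}$ forces a displacement of order $K^{3/2}$.

*Proof.* Put
$$\epsilon:=\frac\delta r,\qquad K:=\Big\lceil\frac12\log\frac e\epsilon\Big\rceil,\qquad t_k:=\frac{4^{k-1}\epsilon^2}{300^2K}\quad(1\le k\le K),$$
and let $R:=K^2$, $\Lambda:=K^5$ and $M:=\sum_{k\le K}k^2\in[K^3/3,K^3]$. Since $K4^{K-1}\le8^{K-1}\le(e/\epsilon)^2$, we have
$$t_K\le10^{-3}K^{-2}.\tag{4.1}$$
Fix an integer $N\ge2/t_K$. An integer $L\ge R+1$ will be chosen in step (II).

**(I) The graph.** Let $\Gamma$ be the graph of Proposition 2.2, with edge set $E$, and fix a vertex $o$. Let $V$ consist of the sets $u\subset E$ whose set of vertices of odd degree is $\{o\}\triangle\{\pi(u)\}$ for some vertex $\pi(u)$. This vertex is unique.

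Call $u,w\in V$ adjacent if $|u\triangle w|=1$. The neighbors of $u$ are the $N$ sets $u\triangle\{e\}$ with $e$ incident to $\pi(u)$. If $|u\triangle s|\le2L$, then $u\triangle s$ is a forest with at most two vertices of odd degree. It is therefore a path from $\pi(u)$ to $\pi(s)$, possibly empty.

For each $k$, define
$$\varphi_k(u):=\bigotimes_{e\in E}\big(\sqrt{1-t_k/2},\ \pm\sqrt{t_k/2}\big),$$
with the minus sign exactly when $e\in u$. Place the $K$ tensor products in mutually orthogonal subspaces of $H$. These unit vectors are linearly independent, and
$$\langle\varphi_k(u),\varphi_k(s)\rangle=(1-t_k)^{|u\triangle s|}.$$
Put
$$c_u:=\sum_{k=1}^K\frac k{\sqrt{t_k}}\varphi_k(u),\qquad b_u:=\sum_{k=1}^K\frac1{\sqrt{t_k}}\varphi_k(u),\qquad X:=\operatorname{conv}\{c_s:s\in V\}.$$
For adjacent $u,w$ we have $\|c_u-c_w\|^2=2M$ and $\|b_u-b_w\|^2=2K$.

Let $\Pi_{u,n}$ be the orthogonal projection onto the span of all $\varphi_k(z)$ with $k\le K$, $z\in V$ and $|z\triangle u|\le n$. Define
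$$W_u:=I-\frac1R\sum_{n=1}^R\Pi_{u,n}.$$
Then $W_uc_u=0$ and $\langle W_ux,x\rangle\ge\|(I-\Pi_{u,R})x\|^2$.

**(II) We prove that, for large $L$, all $x\in X$ and all adjacent $u,w$ satisfy**
$$\|(\Pi_{u,R}-\Pi_{u,0})x\|^2\le2\Lambda,\qquad\|(W_u-W_w)x\|^2\le2K.\tag{4.2}$$

By convexity it suffices to take $x=c_s$. The numbers $|u\triangle s|$ and $|w\triangle s|$ differ by one, so both are at most $L$ or both are at least $L$.

Suppose that both are at most $L$, and put $l:=|u\triangle s|$. Let $s_n$ be the symmetric difference of $u$ and the first $\min\{n,l\}$ edges of the path $u\triangle s$. We claim that
$$\Pi_{u,n}\varphi_k(s)=(1-t_k)^{(l-n)_+}\varphi_k(s_n),\qquad0\le n\le R+1.\tag{4.3}$$
This is clear for $n\ge l$. Let $n<l$ and $|z\triangle u|\le n$. The paths $u\triangle z$ and $u\triangle s$ start at $\pi(u)$ and have at most $2L$ edges together, so they share only an initial segment. Hence $|z\triangle s|=|z\triangle s_n|+l-n$. Both sides of (4.3) thus have the same inner product with every such $\varphi_k(z)$, which proves the claim.

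The projections are nested, so for $n\in\{0,1\}$ we get
$$\|(\Pi_{u,n+R}-\Pi_{u,n})c_s\|^2\le\sum_k\frac{k^2}{t_k}\big(1-(1-t_k)^{2R}\big)\le2RM.\tag{4.4}$$
The case $n=0$ is the first estimate in (4.2). For the second, we may assume by symmetry that $|w\triangle s|=l-1$. Then $w=s_1$, and (4.3) gives $\Pi_{w,n}c_s=\Pi_{u,n+1}c_s$ for $n\le R$. Therefore
$$(W_u-W_w)c_s=\frac1R(\Pi_{u,R+1}-\Pi_{u,1})c_s.$$
By (4.4), its squared norm is at most $2M/R\le2K$.

Suppose now that both numbers are at least $L$. The Gram matrix of $\{\varphi_k(z):|z\triangle u|\le R\}$ is invertible. It is the matrix of the kernel $(1-t_k)^{\mathrm{dist}}$ on a ball of radius $R$ in the $N$-regular tree, so it does not depend on $L$, $\Gamma$ or $u$. The inner products of these vectors with $\varphi_k(s)$ lie in $[0,(1-t_k)^{L-R}]$. We may therefore fix $L$ so large that $\|\Pi_{u,R}c_s\|\le\frac12$ whenever $|u\triangle s|\ge L$. Both left sides in (4.2) are then at most $1$.

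**(III) We prove that**
$$\|\Pi_{u,0}(x-c_u)\|^2\le18\langle b_u,c_u-x\rangle,\qquad\forall x\in X.\tag{4.5}$$

Again it suffices to take $x=c_s$. Let $l:=|u\triangle s|$ and $a_k:=\min\{1,lt_k\}$, so that $a_k/2\le1-(1-t_k)^l\le a_k$. With $\Sigma:=\sum_kka_k/t_k$, we have
$$\|\Pi_{u,0}(c_s-c_u)\|^2\le\sum_k\frac{k^2a_k^2}{t_k},\qquad\langle b_u,c_u-c_s\rangle\ge\frac\Sigma2.$$
The sequence $a_k/t_k$ is nonincreasing, so $k^2a_k/t_k\le2\Sigma$ for every $k$. The numbers $a_k$ with $lt_k\le1$ have sum at most $\frac43$, so these indices contribute at most $\frac83\Sigma$. If $k_0$ is the first remaining index, the remaining indices contribute at most
$$\frac{k_0^2}{t_{k_0}}\sum_{n\ge0}(n+1)^24^{-n}\le2\Sigma\cdot3.$$
The total is at most $9\Sigma$, which proves (4.5).

**(IV) Convex functions.** Define
$$g_u(x):=\tfrac12\langle W_ux,x\rangle+\langle b_u,c_u-x\rangle,\qquad G_u(x):=\min_{y\in X}\{g_u(y)+\tfrac12\|x-y\|^2\}.$$
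Then $g_u\ge0$ on $X$ and $g_u(c_u)=0$. For $y\in X$, split $y-c_u$ by the projections $\Pi_{u,0}$, $\Pi_{u,R}-\Pi_{u,0}$ and $I-\Pi_{u,R}$. From (4.2) and (4.5),
$$\|y-c_u\|^2\le18g_u(y)+2\Lambda.$$
Write $\overline G_u:=\max\{G_u,\Lambda\}$. We have $G_u\ge0$ and $G_u(c_u)=0$, and for all $x\in H$,
$$\|\nabla G_u(x)\|^2\le2G_u(x),\qquad\|x-c_u\|^2\le36G_u(x)+4\Lambda\le40\overline G_u(x).\tag{4.6}$$
For adjacent $u,w$, we have $\|\nabla g_u-\nabla g_w\|\le2\sqrt{2K}\le\beta:=3\sqrt K$ on $X$. Lemma 2.1 and Proposition 2.1(b) give
$$\|\nabla G_u(x)-\nabla G_w(x)\|\le\beta,\qquad\forall x\in H.\tag{4.7}$$

**(V) The error bound.** Put
$$Z_u:=\{G_u\le\Lambda\},\qquad\vartheta_u:=1-\Lambda/\overline G_u,\qquad B_u:=\vartheta_u\nabla G_u.$$
The operator $B_u$ is the gradient of a convex nondecreasing function of $G_u$. It is locally Lipschitzian and vanishes on $Z_u$. Outside $Z_u$, its pointwise Lipschitz constant is at most
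$$\vartheta_u+\Lambda\|\nabla G_u\|^2/G_u^2\le1+\Lambda/G_u\le2.$$
Hence $B_u$ is $2$-Lipschitzian.

Let $x\notin Z_u$ and $\vartheta:=\vartheta_u(x)$. By convexity, $x+\vartheta(c_u-x)\in Z_u$, so $d(x,Z_u)\le\vartheta\|x-c_u\|$. Convexity and (4.6) now give
$$\langle B_ux,x-P_{Z_u}x\rangle\ge\vartheta(G_u(x)-\Lambda)=\vartheta^2G_u(x)\ge\tfrac1{40}d(x,Z_u)^2.\tag{4.8}$$

Let $u,w$ be adjacent, fix $x\in H$, and assume by symmetry that $G_u(x)\ge G_w(x)$. Since $G_u(c_u)-G_w(c_u)\le0$, (4.6) and (4.7) show that, at $x$,
$$0\le\overline G_u-\overline G_w\le G_u-G_w\le\beta\|x-c_u\|\le\beta\,(40\overline G_u)^{1/2}.$$
Consequently,
$$\|B_ux-B_wx\|\le\beta+\Lambda\,\frac{\overline G_u-\overline G_w}{\overline G_u\overline G_w}\,(2\overline G_w)^{1/2}\le(1+\sqrt{80})\beta\le30\sqrt K.\tag{4.9}$$

**(VI) Every selection has a large jump.** Let $z_u\in Z_u$ for all $u$. By (4.6), $\|z_u-c_u\|^2\le40\Lambda$.

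Let $\ell_u$ be the average of $c_u-c_w$ over the neighbors $w$ of $u$. Distinct neighbors $w,w'$ have $|w\triangle w'|=2$, so
$$\langle c_u-c_w,c_u-c_{w'}\rangle=\sum_kk^2t_k\le Mt_K.$$
Thus $\|\ell_u\|^2\le2M/N+Mt_K\le2Mt_K$. For a uniformly random ordered pair of adjacent vertices, (4.1) gives
$$\mathbb E\langle z_u-z_w,c_u-c_w\rangle=2M+2\,\mathbb E\langle z_u-c_u,\ell_u\rangle\ge2M-2\sqrt{80\Lambda Mt_K}\ge M.$$
Hence some adjacent pair satisfies
$$\|z_u-z_w\|\ge\sqrt{M/2}\ge K^{3/2}/\sqrt6.\tag{4.10}$$

Finally, put $\lambda:=\sqrt{t_1}/4=\epsilon/(1200\sqrt K)$ and
$$T_ux:=x-40r\lambda B_u(x/\lambda).$$
This mapping is nonexpansive by Proposition 2.1(c), and $\mathrm{Fix}(T_u)=\lambda Z_u$. We have $\|c_u\|^2\le3/t_1$, and $40\Lambda\le1/t_1$ by (4.1). Therefore $\lambda Z_u\subset\mathbb B$. Assertions (a), (b) and (c) follow from (4.8), (4.9) and (4.10), respectively. $\square$

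**Corollary 4.1.** *Let $0<r\le1/40$. On the class of all nonexpansive mappings of $H$ that have a fixed point and satisfy* (1.1), *no selection of fixed points is uniformly continuous for the uniform distance on $H$.*

*Proof.* Fix $\delta>0$ and let $\varrho\ge\delta/r$. Apply Theorem 4.1 with $\delta/\varrho$, and consider the mappings $\varrho T_u(\cdot/\varrho)$. They satisfy (1.1), and adjacent ones are $\delta$-close. Some adjacent pair has a jump of at least $\frac{\delta}{6000r}\log(er\varrho/\delta)$, which is unbounded in $\varrho$. $\square$

## 5. Lower bounds involving several levels

For a rule $\sigma$, let $\Omega_j(\sigma,\delta)$ be the supremum of $\|\sigma(\mathbf A)-\sigma(\mathbf A')\|$ over all pairs in $\mathcal C$ with $A_i=A_i'$ for $i\ne j$ and $\sup_{x\in H}\|A_jx-A_j'x\|\le\delta$.

**Theorem 5.1.** *Let $\bar p:=\max_jp_j$, and assume that*
$$r\le r_0:=\min\Big\{\frac1{200},\ \frac{3^{-\bar p-1}}{\bar p+1}\Big\}.$$
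*There is an absolute constant $c>0$ such that, for $0\le j\le m$ and $0<\delta\le1$,*

(a) *every rule satisfies $\Omega_j(\sigma,\delta)\ge c\,\omega_j(\delta)$;*

(b) *every intrinsic rule satisfies $\Omega_j(\sigma,\delta)\ge c\,\delta^{\theta_j/2}$.*

Step (II) below uses repeated powers, as in the standard examples for error bounds [19]. Steps (IV) and (V) average over the symmetries of a cube, in the spirit of [12, 15].

*Proof.* **(I) Reduction to $j=0$.** All our examples will satisfy
$$\langle A_ix,x-P_{S_i}x\rangle\ge r_0\,d(x,S_i)^{p_i+1},\qquad\forall x\in S_{i-1}\cap2\mathbb B.\tag{5.1}$$
This implies (A3), because $\langle v,x-P_{S_i}x\rangle\ge0$ for $v\in N_{S_{i-1}}(x)$.

Let $j\ge1$. Given such an example $(A_0,\dots,A_{m-j})$ for the exponents $p_j,\dots,p_m$, form
$$(I-P_{\mathbb B},0,\dots,0,A_0,\dots,A_{m-j}),$$
with $j-1$ zeros. Its first $j$ solution sets equal $\mathbb B$. By (5.1), $\mathrm{VI}(\mathbb B,A_0)$ is the zero set of $A_0$, so the remaining solution sets are those of the example. The new tuple belongs to $\mathcal C$. Since $\theta_j$ and $\omega_j$ depend only on $p_j,\dots,p_m$, we may assume that $j=0$.

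**(II) Realizing a pair of sets.** Let $h:=\min\{\delta^{\theta_0},\frac18\}$, and let $E$ be a finite-dimensional subspace of $H$. Choose orthonormal vectors $e_1,e_1',\dots,e_m,e_m'$ in $E^\perp$. Put
$$h_m:=h,\qquad h_{i-1}:=h_i^{p_i+1},\qquad\xi_i:=h_ie_i+h_{i-1}e_i',\qquad\xi:=\sum_{i=1}^m\xi_i.$$

*Claim.* Let $D\subset D'\subset E\cap\frac12\mathbb B$ be nonempty compact convex sets with $d_H(D,D')\le h$. Then there are $\mathbf A,\mathbf A'$ satisfying (A1), (A2) and (5.1), which differ only in level $0$ and by at most $\delta$, with $S_m=D$ and $S_m'=D'+\xi$.

Starting from $D_m:=D$ and $D_m':=D'$, define
$$D_{i-1}:=\operatorname{conv}\big(D_i\cup(D_i'+h_ie_i)\big),\qquad D_{i-1}':=\operatorname{conv}\big(D_{i-1}\cup(D_i'+\xi_i)\big).$$
The points of $D'_{i-1}$ are $z+ue_i+ve_i'$, where
$$0\le u\le h_i,\qquad0\le v\le h_i^{p_i}u,\qquad z\in(1-u/h_i)D_i+(u/h_i)D_i'.$$
Those of $D_{i-1}$ are the ones with $v=0$. Hence $D_i\subset D_i'\subset\mathbb B$ and $d_H(D_i,D_i')\le h_i$ for all $i$.

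For $i\ge1$, write $p=p_i$ and let
$$A_ix:=\min\{\langle x,e_i\rangle_+,\tfrac12\}^{p}\,e_i-e_i'.$$
This operator satisfies (A2). It is the gradient of a convex function $f_i$ that equals $u^{p+1}/(p+1)-v$ on $D'_{i-1}$.

On $D_{i-1}$, the minimizers of $f_i$ form $D_i$, and the distance to $D_i$ is at most $2u$. On $D'_{i-1}$, put $w:=h_i^pu-v\in[0,1]$. Then
$$f_i-\min_{D'_{i-1}}f_i=w+\int_u^{h_i}(h_i^p-s^p)\,ds\ge w+\frac{(h_i-u)^{p+1}}{p+1}.$$
The minimizers form $D_i'+\xi_i$, and the distance to this set is at most $2(h_i-u)+w$. In both cases $f_i$ exceeds its minimum by at least $(d/3)^{p+1}/(p+1)$, where $d$ is the distance to the minimizers. By convexity, this gives (5.1).

At level $0$, put $\kappa:=h_0^{p_0-1}$ and
$$T':=P_{D_0'},\qquad T:=(1-\kappa)P_{D_0'}+\kappa P_{D_0}P_{D_0'}.$$
Then $\|Tx-T'x\|\le h_0^{p_0}=h^{1/\theta_0}\le\delta$. A nonexpansive mapping $U$ with $Uq=q$ satisfies
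$$\langle x-Ux,x-q\rangle\ge\tfrac12\|x-Ux\|^2.\tag{5.2}$$
With $d:=d(x,D_0)$, it follows that
$$\langle x-Tx,x-P_{D_0}x\rangle\ge\tfrac12\big((1-\kappa)\,d(x,D_0')^2+\kappa d^2\big).$$
The right side is at least $d^2/8$ if $d\ge2h_0$, and at least $2^{-p_0}d^{p_0+1}$ otherwise. Thus $\mathrm{Fix}(T)=D_0$. Since $d\le3$ on $2\mathbb B$, (5.1) holds for $T$. It also holds for the projection $T'$.

Each $f_i$ is invariant under translation by $\xi_l$ for $l<i$. Induction therefore gives $S_i=D_i$ and $S_i'=D_i'+\xi_1+\dots+\xi_i$. This proves the claim.

**(III) Part (a), except when $m=1$ and $p_0=p_1=1$.** If $m\ge1$, take $D=D'=\{0\}$. The two solutions are $0$ and $\xi$, and $\|\xi\|\ge h$. If $m=0$, let $D'$ be a segment of length $h$ and let $D$ be either endpoint. The mapping $T'$ is the same for both choices, so one of the two jumps is at least $h/2$. In all cases,
$$\Omega_0(\sigma,\delta)\ge\delta^{\theta_0}/16.$$
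For $m=0$ and $p_0=1$, the additional logarithm follows from Theorem 4.1, applied with error bound constant $1/40$ and perturbation $\min\{\delta,1/40\}$.

**(IV) Part (b).** Let $n:=\lceil4/h\rceil$, $a:=1/(2\sqrt n)$ and $E=\mathbb R^n$. For $t\in\{-1,1\}^n$, put
$$Q_t:=\{x\in[-a,a]^n:\langle x,t\rangle\ge an/2\}.$$
Let $s$ differ from $t$ in one coordinate. For $x\in Q_t$, the point $x+\frac4n(at-x)$ has inner product at least $an/2+2a$ with $t$, so it lies in $Q_t\cap Q_s$. Hence $d_H(Q_t\cap Q_s,Q_t)\le4/n\le h$, and the claim applies to $Q_t\cap Q_s\subset Q_t$.

An intrinsic rule assigns a point $x(t)+\xi$ to the set $Q_t+\xi$. Choose $t$ and a coordinate $i$ independently and uniformly, and obtain $s$ by changing the sign of $t_i$. Then
$$\mathbb E\big[t_i(x_i(t)-x_i(s))\big]=2\,\mathbb E[t_ix_i(t)]\ge a.$$
So $\|x(t)-x(s)\|\ge a$ for some such pair. The point assigned to $Q_t\cap Q_s$ is at distance at least $a/2\ge\sqrt h/9$ from $x(t)+\xi$ or from $x(s)+\xi$. The claim now gives (b).

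**(V) Part (a) when $m=1$ and $p_0=p_1=1$.** Let $a:=\min\{\sqrt{\delta/10},\frac18\}$, and let $K\ge1$ be the largest integer with $4^Ka\le\frac12$. Partition $n=4+\dots+4^K$ coordinates into blocks $I_k$ of size $4^k$, and put $Q:=[-a,a]^n$. For $t\in\{-1,1\}^n$, define
$$v^t_k(x):=2^{-k}\sum_{i\in I_k}\Big(\frac a2-t_ix_i\Big),\qquad Z:=\Big\{z\in\mathbb R_+^K:\sum_k2^{-k}z_k\le a\Big\},$$
$$g_t(x):=\max_{z\in Z}\big\{\langle z,v^t(x)\rangle-\tfrac12\|z\|^2\big\}.$$
The linear part $U_t$ of $v^t$ has orthonormal rows. The function $g_t$ is convex, and $\nabla g_t=U_t^*P_Zv^t$. On $Q$ we have $|v_k^t|\le\frac32a2^k$, and so
$$0\le g_t\le\tfrac32a^24^K\le a,\qquad\|\nabla g_t\|\le2^Ka\le1.\tag{5.3}$$

Call $s$ and $t$ adjacent if they differ in exactly one coordinate of each block. Then $|v^t_k-v^s_k|\le2a2^{-k}$ on $Q$, and $\|(U_t-U_s)^*z\|\le2a$ for $z\in Z$. Therefore, on $Q$,
$$|g_t-g_s|\le2a^2,\qquad\|\nabla g_t-\nabla g_s\|\le4a.\tag{5.4}$$

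Let $Y_t:=\{x\in Q:v^t(x)\le0\}$, on which $g_t$ vanishes. We show that
$$d(x,Y_t)^2\le176\,g_t(x),\qquad\forall x\in Q.\tag{5.5}$$
Write $v=v^t(x)$ and $\nu:=\|v_+\|$, and assume $\nu>0$. In each block with $v_k>0$, move $x$ toward $at$ by the fraction $v_k/(v_k+a2^{k-1})$. This makes $v_k$ zero and moves the block by at most $4v_k$. Hence $d(x,Y_t)\le4\nu$.

Next, obtain $w$ from $v_+$ by setting the coordinates with $a2^k\le\nu/4$ to zero. Their squares have sum at most $\frac3{16}\nu^2$, so $\|w\|^2\ge\frac{13}{16}\nu^2$. Moreover,
$$\sum_k2^{-k}w_k\le\nu\sum_{2^{-k}<4a/\nu}2^{-k}\le8a.$$
Taking $z=w/8\in Z$ gives $g_t(x)\ge\frac{15}{128}\|w\|^2\ge\nu^2/11$. This proves (5.5).

Identify $\mathbb R^n\times\mathbb R$ with a subspace of $H$, and put
$$X:=Q\times[0,a]\subset\mathbb B,\qquad X_t:=\{(x,y)\in X:y\ge g_t(x)\},$$
$$T_t:=P_{X_t}P_X,\qquad A_1\equiv(0,1).$$
The mapping $T_t$ is a nonexpansive retraction onto $S_0=X_t$, so (5.2) gives (5.1) at level $0$. By (5.5), $S_1=Y_t\times\{0\}$ and $d((x,y),S_1)^2\le177y$ on $X_t$. This is (5.1) at level $1$.

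For $(x_0,y_0)\in X$, the projection onto $X_t$ is $(x,\max\{y_0,g_t(x)\})$, where $x$ minimizes
$$\tfrac12\|x-x_0\|^2+\tfrac12(g_t(x)-y_0)_+^2$$
over $Q$. For adjacent $s,t$, the gradients of the second term differ by at most $6a^2$ on $Q$, by (5.3) and (5.4). By Lemma 2.1, the minimizers differ by at most $6a^2$. The last coordinates then differ by at most $8a^2$. Hence $T_t$ and $T_s$ differ by at most $10a^2\le\delta$ on $H$.

Let $(x(t),0)$ be the point that a rule selects for $(I-T_t,A_1)$. Choose $t$ and indices $i_k\in I_k$ independently and uniformly, and obtain $s$ by changing these $K$ signs. Since $x(t)\in Y_t$,
$$\mathbb E\sum_{k=1}^Kt_{i_k}\big(x_{i_k}(t)-x_{i_k}(s)\big)=2\sum_{k=1}^K\mathbb E[t_{i_k}x_{i_k}(t)]\ge Ka.$$
By the Cauchy–Schwarz inequality, some adjacent pair satisfies
$$\|x(t)-x(s)\|\ge a\sqrt K\ge c\sqrt{\delta\log(e/\delta)}.\qquad\square$$

**Remark 5.1.** Every operator $A_j$ in these examples is $\frac12$-inverse-strongly monotone, and the mappings $T$ satisfy (1.1) on all of $H$ when $p_0=1$. The lower bounds therefore persist under the hypotheses on $T$ and $A_1$ in [6, Theorem 3.1]. In particular, the two iterations of Remark 3.1 are optimal in order for each fixed $r\le1/200$.

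**Remark 5.2.** The logarithms, and the loss for intrinsic rules, require dimensions that grow as $\delta\to0$. In $\mathbb R^d$, the Steiner point is Lipschitzian for $d_H$ with a constant of order $\sqrt d$ (see [20]). By Lemma 2.3, it defines an intrinsic rule with modulus at most $C\sqrt d\,\max_j\delta_j^{\theta_j}$. We have not determined the optimal dependence on $d$, and we have not optimized $r_0$.
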